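\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Proof for Doubly Fair Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Xu, Qiao and Wang states that their Fairly Pricing Algorithm learns to price for two groups with $\tilde O(\sqrt T)$ regret, no procedural unfairness and $\tilde O(\sqrt T)$ substantive unfairness. We give a short, elementary proof for the same algorithm with the same parameters. The hard step is to bound the revenue that a slightly unfair policy can gain over the best doubly fair one. We replace the original polyhedral sensitivity analysis by two moves along line segments. This also makes the bound explicit: whatever the demands, the gain is at most $v_d/(v_d-v_{d-1})$ times the unfairness, where $v_{d-1}<v_d$ are the two highest prices.
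\end{abstract}

\section{Introduction}

A seller who sees only whether each customer buys can still learn a nearly optimal price \citep{KL03}. \citet{XQW23} study this task when the customers belong to two groups.

\fbox{\parbox{0.97\textwidth}{Two-group pricing with prices $v_1<\dots<v_d$. In each of $T$ rounds:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The seller chooses a \emph{policy}, that is, one price distribution per group.
\item A customer arrives and is offered a price drawn from her group's distribution.
\item She buys if her hidden valuation is at least that price, and the seller sees her decision.
\end{enumerate}}}

They call a policy \emph{procedurally fair} if the two groups are offered the same average price, and \emph{substantively fair} if the buyers in the two groups pay the same average price. Their Fairly Pricing Algorithm (FPA) competes with the best policy that has both properties.

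FPA repeatedly discards policies that look unfair or unprofitable. Since the demands are only estimated, slightly unfair policies survive for a while. If one of them earned much more than the optimal fair policy, the optimum would look unprofitable and be lost. Ruling this out is the central difficulty of the analysis, because substantive fairness is a non-convex equality constraint.

\paragraph{Summary of Results.}
\begin{itemize}
\item We reprove the main theorem of \citet[Theorem 6]{XQW23}.\footnote{Numbers refer to the arXiv version. The two lower bounds of that paper are separate theorems, which we neither use nor reprove.} With probability at least $1-\epsilon$, FPA has regret and substantive unfairness $O(\sqrt T d^{3/2}\log\frac{d\log T}{\epsilon})$, and it is procedurally fair in every round. Beyond elementary analysis, we use only the Chernoff and Hoeffding bounds.
\item FPA needs an input constant $L$, for which the original analysis offers only an existence argument involving the unknown demands. Our proof shows that $L=2v_d/(v_d-v_{d-1})$ always works.
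\end{itemize}
Section~\ref{sec:discussion} has two supplements on which the proof does not rely. The dependence of $L$ on the price gap is unavoidable, and a different algorithm needs no $L$ and has regret $\tilde O(\sqrt{dT})$.

\paragraph{Technical Novelty.}
The policies that beat the fair optimum form a convex set with no fair member. By continuity they all favor the same group, say Group 1. A policy that offers Group 1 a fixed price cannot favor it, since buyers in Group 2 select the cheaper offers. So no such policy beats the optimum, and by linearity no mixture of them does. From a given policy we walk toward two such mixtures and stop when the revenue has fallen to the fair optimum. Each walk gives one linear inequality, and their sum is the bound we need.

\section{Related Works}

\paragraph{Fairness in Pricing.}
\citet{CEL22} compare several fairness constraints under known demand. Learning under fairness constraints is studied by \citet{CLZZ26} for nonparametric demand and by \citet{CSW23} for contextual demand. The model, the algorithm and the theorem considered here are due to \citet{XQW23}, and we know of no other proof of the theorem. We keep their induction over epochs, shorten their estimation step and replace their treatment of the non-convex constraint.

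\paragraph{Sensitivity of Constrained Optima.}
\citet[Lemmas 14 and 15]{XQW23} freeze the average accepted price of one group and pass through a chain of auxiliary programs to a polytope in $\mathbb R^{2d+4}$. They then use a family of cones to prove an error bound of the type due to \citet{Hof52}. This route is delicate. The linear constraints that encode fairness change with the frozen price, which changes with the tolerated unfairness, and Hoffman constants need not stay bounded under perturbation \citep{WTY24}. Our argument needs no error bound. It uses the monotonicity of demand, through two classical ideas: Chebyshev's association inequality and mean-preserving spreads to the endpoints of an interval \citep{Mad59,RS70}.

\paragraph{Bandits with Constraints.}
\citet{AD14} handle unknown constraints by optimizing jointly over a policy and a plausible model. \citet{BCCF24} also use optimistic estimates of the constraints. The supplementary algorithm in Section~\ref{sec:discussion} applies this known principle.

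\section{Problem Setup}

\paragraph{Problem Description.}
The prices are $0<v_1<\dots<v_d\le1$, with $d\ge2$ (one price leaves nothing to choose). Customers are independent. Each belongs to Group $e\in\{1,2\}$ with known probability $q_e$, where $q_1=q\in(0,1)$ and $q_2=1-q$, and the seller sees her group. Her valuation is at least $v_i$ with unknown probability $F_e(i)$, so $F_e(1)\ge\dots\ge F_e(d)$. We write $q_0=\min\{q_1,q_2\}$ and take $T\ge3$ and $0<\epsilon<1$. Logarithms are natural.

\paragraph{Key Quantities.}
Let $\Delta^d$ be the set of price distributions and $\uu_i$ the point mass at $v_i$. For $x\in\mathbb R^d$ define the linear forms
\[
m(x)=\sum_i x(i)v_i,\qquad a_e(x)=\sum_i x(i)F_e(i),\qquad r_e(x)=\sum_i x(i)F_e(i)v_i .
\]
For $x\in\Delta^d$ these are the mean offer, the acceptance rate and the revenue in Group $e$. The mean accepted price is $s_e(x)=r_e(x)/a_e(x)$.

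\begin{definition}[Revenue and Unfairness]
The revenue, procedural unfairness and substantive unfairness of $\pi=(\pi^1,\pi^2)\in\Delta^d\times\Delta^d$ are
\[
R(\pi)=\sum_e q_er_e(\pi^e),\qquad U(\pi)=|m(\pi^1)-m(\pi^2)|,\qquad S(\pi)=|s_1(\pi^1)-s_2(\pi^2)|.
\]
Let $\Pi=\{\pi:U(\pi)=0\}$, a compact convex set.
\end{definition}

\begin{definition}[Regret]
Let $\pi_*$ maximize $R$ over $\{\pi\in\Pi:S(\pi)=0\}$ and put $R_*=R(\pi_*)$. An algorithm that plays $\pi_1,\dots,\pi_T$ has regret $\Reg_T=\sum_t(R_*-R(\pi_t))$ and cumulative substantive unfairness $S_T=\sum_tS(\pi_t)$.
\end{definition}

\paragraph{Technical Assumptions.}
We need only the first assumption of \citet{XQW23}.

\begin{assumption}
$F_{\min}:=\min\{F_1(d),F_2(d)\}>0$.
\end{assumption}

It makes each $s_e$ continuous on $\Delta^d$. Since a common fixed price is feasible, $\pi_*$ exists.

\section{Algorithm}\label{sec:algorithm}

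We restate FPA with its original parameters. Its inputs are $T$, $\epsilon$, $q$, the prices and a constant $L\ge0$. The constant must be \emph{admissible}, meaning that
\begin{equation}\label{eq:admissible}
R(\pi)\le R_*+\tfrac L2\,S(\pi)\qquad\text{for all }\pi\in\Pi .
\end{equation}
This is the property by which \citet[Lemma 14]{XQW23} specify $L$.

\paragraph{Before Epochs.}
Offer $v_d$ to everyone for $\tau_0=2\log T\log\frac{16}\epsilon$ rounds. Let $\hat F_{\min}$ be half the smaller of the two groups' observed acceptance rates. Put $\Lambda=\log\frac{16d\log T}{\epsilon}$, $C_q=3/q_0$ and $c=\max\{3,(3/\hat F_{\min})^{1/2}\}$. For $k\ge1$ put
\[
\tau_k=\frac{28}{3}\,C_q\,d\sqrt T\,\Lambda\,2^k,\qquad
\delta_{k,r}=4c\,\Lambda\,d^{3/2}\sqrt{\frac{C_q}{\tau_k}},\qquad
\delta_{k,s}=\frac{8\,\delta_{k,r}}{\hat F_{\min}^2}.
\]
Start with $\Pi_1=\Pi$ and with all $2d$ pairs $(e,i)$ \emph{active}.

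\paragraph{Epoch $k=1,2,\dots$}
\begin{enumerate}
\item For each active $(e,i)$, find a policy attaining $\rho_{k,e}(i)=\max_{\pi\in\Pi_k}\pi^e(i)$. If $\rho_{k,e}(i)\ge1/\sqrt T$, put this policy in the set $A_k$. Otherwise deactivate $(e,i)$ permanently.
\item Play each policy of $A_k$ for $\tau_k/|A_k|$ rounds.
\item For active $(e,i)$, let $\hat F_{k,e}(i)$ be the larger of $\hat F_{\min}$ and the acceptance rate of $v_i$ observed in Group $e$ during this epoch. For inactive pairs let it be $\hat F_{\min}$. Define $\hat R_k$ and $\hat S_k$ like $R$ and $S$, with $\hat F_{k,e}$ in place of $F_e$.
\item Let $\hat\pi_k$ maximize $\hat R_k$ over $\{\pi\in\Pi_k:\hat S_k(\pi)\le\delta_{k,s}\}$, and set
\[
\Pi_{k+1}=\bigl\{\pi\in\Pi_k:\ \hat S_k(\pi)\le\delta_{k,s},\ \ \hat R_k(\pi)\ge\hat R_k(\hat\pi_k)-\delta_{k,r}-L\delta_{k,s}\bigr\}.
\]
\end{enumerate}

Batch lengths are rounded up, and play stops after round $T$. If a step is undefined because of a zero denominator or an empty set, the seller offers $v_d$ to everyone from then on.

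\section{Regret and Unfairness Analysis}

\begin{theorem}[Regret and Unfairness]\label{thm:main}
The constant $L_0=2v_d/(v_d-v_{d-1})$ is admissible for all demands. With $L_0$ or any other admissible $L$, FPA has $U(\pi_t)=0$ in every round, and with probability at least $1-\epsilon$,
\[
\max\{\Reg_T,\,S_T\}=O\Bigl(\sqrt T\,d^{3/2}\log\frac{d\log T}{\epsilon}\Bigr).
\]
As in the original theorem, the hidden constant depends on $q$, $F_{\min}$ and $L$.
\end{theorem}

\begin{proof}[Proof sketch]
Each epoch estimates $R$ and $S$ on all of $\Pi_k$ to within $\delta_{k,r}/2$ and $\delta_{k,s}/2$ (Lemma~\ref{lem:estimation}). Admissibility then keeps $\pi_*$ in $\Pi_{k+1}$. Hence every survivor has regret and unfairness of order $d^{3/2}\Lambda/\sqrt{\tau_k}$ per round, and the totals are geometric sums. The admissibility of $L_0$ is Lemma~\ref{lem:gain}. Appendix~\ref{app:main} gives the complete proof.
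\end{proof}

\begin{remark}
The induction uses only that $\delta_{k,r}\ge2\eta_k$ and $\delta_{k,s}\ge4\eta_k/\hat F_{\min}$, where $\eta_k=2d\sqrt{C_q\Lambda/\tau_k}$. If the radii are lowered to these values, the same proof gives $d$ in place of $d^{3/2}$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\paragraph{Dependence on the Price Gap.}
No absolute constant is admissible for all instances. The next result, proved in Appendix~\ref{app:sharp}, shows that $L_0$ has the right order as a function of the top gap.

\begin{proposition}\label{prop:sharp}
For $0<\gamma\le1/4$ and prices $(1-2\gamma,1-\gamma,1)$, there is an instance with $q=1/2$ and $F_{\min}\ge1/2$ in which every admissible $L$ is at least $3/(80\gamma)$.
\end{proposition}

\paragraph{Pricing without Elimination.}
FPA needs $L$ only to protect $\pi_*$ from elimination. If the algorithm may be changed, optimism removes this need. Suppose that $v_i$ has been offered to Group $e$ exactly $n$ times before round $t$. If $n=0$, let $J_t(e,i)=[0,1]$. Otherwise let $J_t(e,i)$ consist of the points of $[0,1]$ within $\sqrt{\Lambda/(n+1)}$ of the acceptance rate among the first $2^{\lfloor\log_2n\rfloor}$ of those offers. In round $t$, play the policy from a solution of
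\begin{equation}\label{eq:optimism}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{e,i}q_e\pi^e(i)H_e(i)v_i\quad\text{over }\pi\in\Pi,\ H_e(i)\in J_t(e,i),\ z\in[0,1]\\
\text{subject to}\quad&\textstyle\sum_i\pi^e(i)H_e(i)(v_i-z)=0\quad\text{for }e=1,2 .
\end{aligned}
\end{equation}
A solution exists, since the feasible set is compact and allows any common fixed price.

\begin{proposition}\label{prop:optimism}
This rule has $U(\pi_t)=0$ in every round. With probability at least $1-\epsilon$, it has $\Reg_T\le14\sqrt{dT\Lambda}$ and $S_T\le14\sqrt{dT\Lambda}/(q_0F_{\min})$.
\end{proposition}

The proof is in Appendix~\ref{app:optimism}. Up to the factor $\sqrt\Lambda$, this regret matches the $\Omega(\sqrt{dT})$ lower bound of \citet[Theorem 8]{XQW23}, who left the optimal dependence on $d$ open. We make no claim about the cost of solving \eqref{eq:optimism}.

\section{Conclusion}

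The guarantee for FPA follows from one estimation bound, a short induction and one inequality between revenue and unfairness. That inequality comes from monotone demand and the intermediate value theorem, and its constant can be read off the price list.

\appendix

\section{Proof Details}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every policy played lies in $\Pi$, so $U(\pi_t)=0$. Each round adds at most $1$ to $\Reg_T$ and to $S_T$. We may therefore assume that $T\ge d^2$, $T\ge\tau_0$ and $\log T\ge C_q/F_{\min}^2$, since otherwise $T$ itself is within the claimed bound.

\paragraph{A sampling bound.}
Consider a block of rounds whose policies are fixed in advance. Let $M$ count the offers of $v_i$ to Group $e$, and let $N$ count those accepted. If $\E M\ge n\ge6\lambda>0$, then with probability at least $1-3\exp(-\lambda)$,
\begin{equation}\label{eq:sampling}
M>0\qquad\text{and}\qquad|N/M-F_e(i)|\le\sqrt{3\lambda/(2n)} .
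\end{equation}
Indeed, $M$ is a sum of independent indicators, so the Chernoff bound gives $\Pr[M\le\E M/3]\le\exp(-2\,\E M/9)\le\exp(-\lambda)$ \citep[Theorem 4.5]{MU05}. Given any positive value of $M$, the count $N$ is binomial, so $|N/M-F_e(i)|>\sqrt{\lambda/(2M)}$ has probability at most $2\exp(-\lambda)$ \citep{Hoe63}.

Apply \eqref{eq:sampling} to the rounds before the epochs, with $\lambda=\log\frac{16}\epsilon$ and $n=q_0\tau_0\ge6\lambda/F_{\min}^2$. With probability at least $1-3\epsilon/8$, both observed rates are within $F_{\min}/2$ of their true values, and then
\begin{equation}\label{eq:warmup}
F_{\min}/4\le\hat F_{\min}\le F_{\min}.
\end{equation}

\begin{lemma}[Estimation Error]\label{lem:estimation}
Condition on a history before epoch $k$ for which \eqref{eq:warmup} holds, $A_k\ne\emptyset$, and the epoch ends by round $T$. With probability at least $1-6d\exp(-\Lambda)$, all $\pi\in\Pi_k$ satisfy
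\begin{equation}\label{eq:accurate}
|\hat R_k(\pi)-R(\pi)|\le\delta_{k,r}/2,\qquad|\hat S_k(\pi)-S(\pi)|\le\delta_{k,s}/2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $|A_k|\le2d$, an active pair has $\E M\ge n:=q_0\rho_{k,e}(i)\tau_k/(2d)\ge6\Lambda$. Raising an estimate to $\hat F_{\min}\le F_e(i)$ cannot increase its error. So by \eqref{eq:sampling}, with the stated probability, all active pairs satisfy
\[
|\hat F_{k,e}(i)-F_e(i)|\le\sqrt{\frac{dC_q\Lambda}{\rho_{k,e}(i)\,\tau_k}} .
\]
Let $\pi\in\Pi_k$. Active pairs have $\pi^e(i)\le\rho_{k,e}(i)$. Inactive pairs have $\pi^e(i)<1/\sqrt T\le1/\sqrt{\tau_k}$, because the sets $\Pi_k$ are nested. Using $\sum_i\sqrt{\pi^e(i)}\le\sqrt d$, we get
\[
\sum_i\pi^e(i)\,|\hat F_{k,e}(i)-F_e(i)|
\le\sqrt{\frac{dC_q\Lambda}{\tau_k}}\sum_i\sqrt{\pi^e(i)}+\frac d{\sqrt{\tau_k}}
\le2d\sqrt{\frac{C_q\Lambda}{\tau_k}}=\eta_k .
\]
Thus $|\hat R_k(\pi)-R(\pi)|\le\eta_k\le\delta_{k,r}/2$. Next, let $s=s_e(\pi^e)$ and let $\hat s$ be its estimate. Since $\sum_i\pi^e(i)F_e(i)(v_i-s)=0$,
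\[
|\hat s-s|=\frac{\bigl|\sum_i\pi^e(i)\,(\hat F_{k,e}(i)-F_e(i))\,(v_i-s)\bigr|}{\sum_i\pi^e(i)\hat F_{k,e}(i)}\le\frac{\eta_k}{\hat F_{\min}} .
\]
Adding over the two groups gives $|\hat S_k(\pi)-S(\pi)|\le2\eta_k/\hat F_{\min}\le\delta_{k,s}/2$.
\end{proof}

\paragraph{Induction over epochs.}
Assume \eqref{eq:warmup}, and suppose that $\Pi_k$ is compact and contains $\pi_*$, as it does for $k=1$. Some $i$ has $\pi_*^1(i)\ge1/d\ge1/\sqrt T$, so $(1,i)$ stays active and $A_k\neq\emptyset$. Suppose that the epoch is completed and \eqref{eq:accurate} holds. Then $\hat S_k(\pi_*)\le\delta_{k,s}$, so $\hat\pi_k$ exists and $\hat R_k(\hat\pi_k)\ge\hat R_k(\pi_*)$. Also $S(\hat\pi_k)\le2\delta_{k,s}$, so \eqref{eq:admissible} gives
\[
\hat R_k(\hat\pi_k)\le R_*+L\delta_{k,s}+\delta_{k,r}/2\le\hat R_k(\pi_*)+L\delta_{k,s}+\delta_{k,r}.
\]
Hence the compact set $\Pi_{k+1}$ contains $\pi_*$, and the induction continues. Moreover, every $\pi\in\Pi_{k+1}$ has $\hat R_k(\pi)\ge\hat R_k(\pi_*)-\delta_{k,r}-L\delta_{k,s}$ and $\hat S_k(\pi)\le\delta_{k,s}$. By \eqref{eq:accurate},
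\begin{equation}\label{eq:survivor}
R_*-R(\pi)\le2\delta_{k,r}+L\delta_{k,s},\qquad S(\pi)\le2\delta_{k,s}.
\end{equation}

\paragraph{Summation.}
A completed epoch has $\tau_k\le T$, so $2^k\le\sqrt T$ and $k\le\log T$. The total failure probability is therefore at most $3\epsilon/8+6d\exp(-\Lambda)\log T=3\epsilon/4$. By \eqref{eq:warmup}, both bounds in \eqref{eq:survivor} are $O(d^{3/2}\Lambda/\sqrt{\tau_k})$. They apply throughout epoch $k+1$, which lasts at most $\tau_{k+1}+2d\le4\tau_k$ rounds. Charging $1$ for each round before epoch $2$, we obtain
\[
\max\{\Reg_T,S_T\}\le\lceil\tau_0\rceil+2\tau_1+O(d^{3/2}\Lambda)\sum_{k\ge1:\,\tau_k\le T}\sqrt{\tau_k}=O(\sqrt T\,d^{3/2}\Lambda).
\]
It remains to show that $L_0$ is admissible.

\begin{lemma}[Explicit Relaxation Gain]\label{lem:gain}
Every $\pi\in\Pi$ satisfies $R(\pi)-R_*\le\dfrac{v_d}{v_d-v_{d-1}}\,S(\pi)$.
\end{lemma}

\begin{proof}
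Put $F_e(d+1)=0$. Since $F_e$ is non-increasing, a term-by-term comparison gives, for $x\in\Delta^d$,
\begin{align}
r_e(x)-v_ia_e(x)&=\textstyle\sum_jx(j)F_e(j)(v_j-v_i)\le F_e(i+1)\,(m(x)-v_i),\label{eq:near}\\
v_da_e(x)-r_e(x)&=\textstyle\sum_jx(j)F_e(j)(v_d-v_j)\le F_e(1)\,(v_d-m(x)).\label{eq:far}
\end{align}
Equality holds in \eqref{eq:near} if $i<d$ and $x$ is supported on $\{v_i,v_{i+1}\}$, and in \eqref{eq:far} if $x$ is supported on $\{v_1,v_d\}$.

We may assume that $g:=R(\pi)-R_*>0$. Then $\alpha:=s_1(\pi^1)$ and $\beta:=s_2(\pi^2)$ differ. Relabel the groups so that $\alpha<\beta$. Thus $S(\pi)=\beta-\alpha$.

\emph{Step 1: profitable policies favor Group 1.} For every $(x,y)\in\Pi$,
\begin{equation}\label{eq:sign}
R(x,y)\ge R_*\ \Longrightarrow\ s_1(x)\le s_2(y),\quad\text{strictly if }R(x,y)>R_* .
\end{equation}
Indeed, along the segment from $\pi$ to $(x,y)$, the continuous function $s_2-s_1$ starts positive. It cannot vanish where $R>R_*$, and $R>R_*$ holds everywhere except possibly at the end.

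Call a policy in $\Pi$ \emph{basic} if it has the form $(\uu_i,y)$. Then $m(y)=v_i$, so \eqref{eq:near} gives $s_2(y)\le v_i=s_1(\uu_i)$. By \eqref{eq:sign}, a basic policy earns at most $R_*$. By linearity, so does every mixture of basic policies.

\emph{Step 2: spread the prices of Group 2.} Let $\sigma_i$ be the distribution on $\{v_1,v_d\}$ with mean $v_i$, and let $\sigma=\sum_i\pi^1(i)\sigma_i$. Then $(\pi^1,\sigma)=\sum_i\pi^1(i)(\uu_i,\sigma_i)$ is a mixture of basic policies. So some $y$ on the segment from $\pi^2$ to $\sigma$ has $R(\pi^1,y)=R_*$.

By \eqref{eq:far}, $\sigma$ maximizes $v_da_2-r_2$ among distributions with its mean. This form is thus at least as large at $y$ as at $\pi^2$, which says that $v_da_2(\pi^2-y)\le r_2(\pi^2-y)=g/q_2$. By \eqref{eq:sign}, $r_2(y)\ge\alpha a_2(y)$. Therefore
\[
S(\pi)\ge a_2(\pi^2)(\beta-\alpha)=(r_2-\alpha a_2)(\pi^2)\ge(r_2-\alpha a_2)(\pi^2-y)\ge\Bigl(1-\frac\alpha{v_d}\Bigr)\frac g{q_2},
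\]
that is,
\begin{equation}\label{eq:first}
(v_d-\alpha)\,g\le q_2v_d\,S(\pi).
\end{equation}

\emph{Step 3: concentrate the prices of Group 1.} We show that
\begin{equation}\label{eq:second}
(\beta-v_{d-1})\,g\le q_1v_{d-1}\,S(\pi).
\end{equation}
This is trivial unless $\beta>v_{d-1}$. In that case the common mean offer of $\pi$ exceeds $v_{d-1}$ by \eqref{eq:near}, and it is below $v_d$ because $\pi\ne(\uu_d,\uu_d)$. So it is the mean of $\kappa=p\uu_d+(1-p)\uu_{d-1}$ for some $p\in(0,1)$. To reach this mean, $\pi^2$ must put mass at least $p$ on $v_d$. Hence $\pi^2=p\uu_d+(1-p)\nu$ for some $\nu\in\Delta^d$ with mean $v_{d-1}$, and $(\kappa,\pi^2)=p(\uu_d,\uu_d)+(1-p)(\uu_{d-1},\nu)$ is a mixture of basic policies. So some $x$ on the segment from $\pi^1$ to $\kappa$ has $R(x,\pi^2)=R_*$.

By \eqref{eq:near}, $\kappa$ maximizes $r_1-v_{d-1}a_1$ among distributions with its mean, so $v_{d-1}a_1(\pi^1-x)\ge r_1(\pi^1-x)=g/q_1$. By \eqref{eq:sign}, $r_1(x)\le\beta a_1(x)$. Therefore
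\[
S(\pi)\ge a_1(\pi^1)(\beta-\alpha)=(\beta a_1-r_1)(\pi^1)\ge(\beta a_1-r_1)(\pi^1-x)\ge\Bigl(\frac\beta{v_{d-1}}-1\Bigr)\frac g{q_1},
\]
which is \eqref{eq:second}.

Adding \eqref{eq:first} and \eqref{eq:second} gives $(v_d-v_{d-1}+S(\pi))\,g\le v_d\,S(\pi)$. This proves the lemma and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Take $F_1=(1,1,1-2\gamma)$ and $F_2=(1,1-2\gamma,1-2\gamma)$. The policy $\pi=(\uu_2,\frac12(\uu_1+\uu_3))\in\Pi$ has $S(\pi)=\gamma^2/(1-\gamma)\le\frac43\gamma^2$. Write $\pi_*=(x,y)$, and put
\[
\theta=x(1)+x(3)+y(2),\qquad h=x(3)-x(1)=y(3)-y(1).
\]
Direct calculation gives
\[
R(\pi)-R_*=\tfrac\gamma2\bigl[x(1)+x(3)+(1-2\gamma)y(2)\bigr]\ge\gamma\theta/4,
\]
\[
m(x)-s_1(x)=2\gamma^2\,\frac{x(3)(1-h)}{a_1(x)},\qquad
m(y)-s_2(y)=2\gamma^2\,\frac{y(1)(1+h)}{a_2(y)} .
\]
The two fractions are equal because $\pi_*$ is doubly fair, and their denominators lie in $[\frac12,1]$. If $\theta\le0.1$, then $|h|\le0.1$ and $y(1)=(1-y(2)-h)/2\ge0.45$. The first fraction would be at most $0.22$ and the second at least $0.4$. So $\theta>0.1$, and \eqref{eq:admissible} forces $\frac23L\gamma^2\ge\gamma/40$. \qed

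\subsection{Proof of Proposition~\ref{prop:optimism}}\label{app:optimism}

The rule plays only policies in $\Pi$. View the responses to each pair $(e,i)$ as an i.i.d.\ sequence drawn in advance. At most $1+\log_2T\le3\log T$ prefix lengths are used, and $2\cdot2^{\lfloor\log_2n\rfloor}\ge n+1$. By Hoeffding's inequality, $F_e(i)\in J_t(e,i)$ for all $t,e,i$, except with probability at most $12d\exp(-\Lambda)\log T=3\epsilon/4$.

Let $w_t(e,i)$ be the length of $J_t(e,i)$, let $b_t=\sum_{e,i}q_e\pi_t^e(i)w_t(e,i)$, and let $(\pi_t,H,z)$ solve \eqref{eq:optimism}. On the above event $(\pi_*,F,s_1(\pi_*^1))$ is feasible, so $R_*-R(\pi_t)\le b_t$. The constraints in \eqref{eq:optimism} also give
\[
a_e(\pi_t^e)\,|s_e(\pi_t^e)-z|=\Bigl|\sum_i\pi_t^e(i)(F_e(i)-H_e(i))(v_i-z)\Bigr|\le\sum_i\pi_t^e(i)w_t(e,i),
\]
so $S(\pi_t)\le b_t/(q_0F_{\min})$.

It remains to bound $\sum_tb_t$. Let $W_t\in[0,1]$ be the value of $w_t$ at the pair that occurs in round $t$. Its mean given the past is $b_t$. At the $n$th occurrence of a pair, $W_t\le2\sqrt{\Lambda/n}$. Summing over $n$ and applying Cauchy--Schwarz over the $2d$ pairs gives $\sum_tW_t\le4\sqrt{2dT\Lambda}$. Since $\exp(-w)\le1-w/2$ on $[0,1]$, iterated conditioning gives $\E\exp\bigl(\sum_t(b_t/2-W_t)\bigr)\le1$. By Markov's inequality, $\sum_tb_t\le2\sum_tW_t+2\log\frac4\epsilon$ except with probability at most $\epsilon/4$. Then
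\[
\sum_tb_t\le\min\bigl\{T,\ 8\sqrt{2dT\Lambda}+2\Lambda\bigr\}\le14\sqrt{dT\Lambda},
\]
and both claims follow. \qed

\begin{thebibliography}{99}

\bibitem[Agrawal and Devanur(2014)]{AD14}
S.~Agrawal and N.~R. Devanur. Bandits with concave rewards and convex knapsacks. In \emph{ACM Conference on Economics and Computation}, 2014. arXiv:1402.5758.

\bibitem[Bernasconi et~al.(2024)]{BCCF24}
M.~Bernasconi, M.~Castiglioni, A.~Celli, and F.~Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118, 2024.

\bibitem[Chen et~al.(2023)]{CSW23}
X.~Chen, D.~Simchi-Levi, and Y.~Wang. Utility fairness in contextual dynamic pricing with demand learning. arXiv:2311.16528, 2023.

\bibitem[Chen et~al.(2026)]{CLZZ26}
X.~Chen, J.~Lyu, X.~Zhang, and Y.~Zhou. Fairness-aware online price discrimination with nonparametric demand models. \emph{Operations Research}, 74(1), 2026. arXiv:2111.08221.

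\bibitem[Cohen et~al.(2022)]{CEL22}
M.~C. Cohen, A.~N. Elmachtoub, and X.~Lei. Price discrimination with fairness constraints. \emph{Management Science}, 68(12), 2022.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hoffman(1952)]{Hof52}
A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem[Kleinberg and Leighton(2003)]{KL03}
R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{IEEE Symposium on Foundations of Computer Science}, 2003.

\bibitem[Madansky(1959)]{Mad59}
A.~Madansky. Bounds on the expectation of a convex function of a multivariate random variable. \emph{Annals of Mathematical Statistics}, 30:743--746, 1959.

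\bibitem[Mitzenmacher and Upfal(2005)]{MU05}
M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem[Rothschild and Stiglitz(1970)]{RS70}
M.~Rothschild and J.~E. Stiglitz. Increasing risk: I. A definition. \emph{Journal of Economic Theory}, 2:225--243, 1970.

\bibitem[Wei et~al.(2024)]{WTY24}
Z.~Wei, M.~Th\'era, and J.-C. Yao. Perturbation analysis of error bounds for convex functions on Banach spaces. arXiv:2410.03687, 2024.

\bibitem[Xu et~al.(2023)]{XQW23}
J.~Xu, D.~Qiao, and Y.-X. Wang. Doubly fair dynamic pricing. In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 206:9941--9975, 2023. arXiv:2209.11837.

\end{thebibliography}

\end{document}
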